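# A Short Proof of the Time-Uniform Error Bound for Kernel Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connault (2018) bounds the error of kernel filtering uniformly in time. This paper gives a short, self-contained proof of that bound, with the same rates in all four input errors. Two scalar identities replace the operator perturbation estimates and the nonlinear stability estimates of the original argument. Two of the printed assumptions have to be read in the way the original proof uses them, and we show why. We also account for the simplex normalization, which the original proof leaves out.

## 1 Introduction

In a hidden Markov model, the *nonlinear filter* $\mu_t$ is the law of the hidden state $X_t$ given the observations $y_{1:t}$. *Kernel filtering* approximates it by a finite mixture $\hat\mu_t$, viewed as a vector in a reproducing kernel Hilbert space. Theorem 1 of Connault (2018) states that

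$$\|\hat\mu_t-\mu_t\|\le\gamma_1\epsilon_1+\gamma_2\epsilon_2^{\frac{\alpha}{1+\alpha}}+\gamma_3\epsilon_3+\gamma_4\rho^t\epsilon_4,$$

where the $\epsilon_i$ are the errors in the inputs of the algorithm and the $\gamma_i$ do not depend on $t$.

The original proof rests on nine lemmas, numbered 2–4, 8, 9 and 14–17 there. It shows that marginals and covariance operators depend continuously on a joint law, and compares two regularized inverses with a pseudo-inverse in Hilbert–Schmidt norm. It then proves a Lipschitz bound for Bayes' rule and a contraction bound for the nonlinear filter.

This paper needs none of those steps. We fix one test function and compute its error exactly. Identity (4) does this for one Bayes step, by testing two ridge equations against each other's solutions. Identity (7) does it for the whole trajectory, by pairing each local error with an explicit function. What remains is to bound the norms of the functions in these two identities.

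The printed statement needs three clarifications, whichever proof is used.

1. Assumption (A8) asks that certain Markov operators have norm at most $c_Q\rho^t$. These operators fix the function $1$, so read literally the assumption never holds and the theorem is vacuous. We take the norm modulo constants, which is what the original Lemma 17 uses.
2. The smoothness assumption (A5) is printed for the true predictive law. The original proof applies it to the predictive law computed by the algorithm, and so do we. Section 4 shows that the bound is false otherwise.
3. We define the Bayes step by the operator formula that the original proof analyzes, in its Lemma 14. Section 6 compares it with the pseudo-code. The normalization that follows this step is neither specified nor analyzed in the original. We include it, at the price of a clause in (A5) that only matters when the state basis is not a grid.

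The ideas behind both identities are known. Identity (4) is a scalar form of the comparison of ridge solutions under two distributions in Smale and Zhou (2007); see also Steinwart and Christmann (2008, chapter 5). It uses the duality between ridge regression and weighting, as in Hirshberg et al. (2019, Lemma 1). Identity (7) is the telescoping sum of Del Moral and Guionnet (2001), also used by Connault, with test functions centered as in Del Moral (2004, chapter 7). Del Moral and Gerber (2026) develop that approach for the total variation and Kolmogorov norms. Among kernel methods, Fukumizu et al. (2013) study a single Bayes step, and Lacoste-Julien et al. (2015) propagate kernel-norm errors through a filter that evaluates likelihoods exactly. The only earlier proof of the present theorem known to me is the original one.

## 2 The Kernel Filter

This section fixes the model and describes the algorithm.

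The state and observation spaces $E_x$, $E_y$ are Polish. The hidden chain has transition kernel $A(x,dx')$. The measurement kernel is $B(x,dy)=b(x,y)\lambda(dy)$, with $\lambda$ $\sigma$-finite. We write $\mu(f)=\int f\,d\mu$. The exact posterior for a prior $\eta$ and an observation $y$ is

$$\pi(\eta,y)(f)=\frac{\eta(b(\cdot,y)f)}{\eta(b(\cdot,y))}.$$

Thus $\mu_t=\pi(\mu_{t-1}A,y_t)$.

Let $H_x$, $H_y$ be reproducing kernel Hilbert spaces on $E_x$, $E_y$ with bounded continuous kernels. They are separable. We identify a finite signed measure with the vector that represents it, so that $\langle\mu,f\rangle=\mu(f)$ and $\|\mu\|=\sup_{\|f\|\le1}|\mu(f)|$. Joint laws are represented in $H_x\otimes H_y$. Both spaces are assumed to have *constants* and *products*, so there is $K\ge1$ such that, in each of them,

$$\|f\|_\infty\le K\|f\|,\qquad\|1\|\le K,\qquad\|fg\|\le K\|f\|\,\|g\|.$$

The algorithm uses finite, linearly independent families of probability measures $B_x=\{\nu_i\}\subset H_x$ and $B_y\subset H_y$. A family of point masses is called a *grid*. Let $\Delta$ be the convex hull of $B_x$. Before seeing the data, one chooses approximations $\hat a_i\in\Delta$ of $\nu_iA$ and $\hat b_i\in\operatorname{conv}B_y$ of $\nu_iB$, and a parameter $\tau>0$.

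The *Markov step* is the linear map $\hat A$ that sends $\nu_i$ to $\hat a_i$.

For the *Bayes step*, take $\eta=\sum_iw_i\nu_i\in\Delta$ and form the exact and approximate joint laws

$$J=\eta(dx)B(x,dy),\qquad\hat J=\sum_iw_i\,\nu_i\otimes\hat b_i.$$

Their covariance operators on $H_y$ are defined by

$$\langle Dg,h\rangle=J(1\otimes gh),\qquad\langle\hat Dg,h\rangle=\hat J(1\otimes gh).$$

Both are self-adjoint and lie between $0$ and $K^2I$. Given $y$, let $z$ be the orthogonal projection of $\delta_y$ on the span of $B_y$, and set

$$r=(\hat D+\tau I)^{-1}z,\qquad m(\eta,y)=\sum_iw_i\,\hat b_i(r)\,\nu_i.\tag{1}$$

In other words, $m(\eta,y)(f)=\hat J(f\otimes r)$.

A *simplex normalization* is a Borel map $N:\operatorname{span}B_x\to\Delta$ such that, for some constant $c_N$,

$$\|N(m)-\nu\|\le c_N\|m-\nu\|\qquad\text{for all }m\text{ and all }\nu\in\Delta.\tag{2}$$

Such a map fixes every point of $\Delta$. Taking the nearest point of $\Delta$ gives $c_N=1$. Clipping negative weights and rescaling also qualifies, with $c_N$ depending on $B_x$ (section 6).

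Starting from some $\hat\mu_1\in\Delta$ determined by $y_1$, the kernel filter is

$$\hat\eta_t=\hat\mu_{t-1}\hat A,\qquad\hat\mu_t=N\big(m(\hat\eta_t,y_t)\big).$$

## 3 Theory: Accuracy from Two Identities

Section 3.1 treats one Bayes step. Its two lemmas are proved in section 5. Section 3.2 states and proves the theorem. We write $\lesssim$ for an inequality up to a factor that depends only on $K$, $c_N$ and the constant $c_W$ below.

### 3.1 One Bayes step

The first identity compares the output of the Bayes step with a ridge regression under the exact joint law.

**Lemma 1: Reciprocity**

*Let $\eta\in\Delta$, $y\in E_y$ and $f\in H_x$. Suppose that $g_\tau\in H_y$ solves the ridge equation*

$$J(f\otimes h)=J(1\otimes g_\tau h)+\tau\langle g_\tau,h\rangle\qquad\text{for all }h\in H_y.\tag{3}$$

*Then*

$$m(\eta,y)(f)-\langle z,g_\tau\rangle=(\hat J-J)(f\otimes r-1\otimes g_\tau r).\tag{4}$$

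To turn this into a rate, fix $0<\alpha\le1$ and $c_W>0$.

**Definition 1: Smooth priors**

*A prior $\eta$ is smooth if there is a linear operator $W:H_x\to H_y$ with $\|W\|\le c_W$ such that, for every $f\in H_x$, the function $D^\alpha Wf$ is a version of $y\mapsto\mathbb E_J[f(X)\mid Y=y]$.*

This is Connault's condition $Q=D^\alpha W$, with the Hilbert–Schmidt norm relaxed to the operator norm.

**Lemma 2: Accuracy of a Bayes step**

*Suppose that $\|\nu_i(dx)B(x,dy)-\nu_i\otimes\hat b_i\|\le\tau^{1+\alpha}$ for all $i$, and let $\eta\in\Delta$ be smooth. Consider those $y$ for which $b(\cdot,y)$ is positive and bounded and $\|z-\delta_y\|\le\epsilon_3$. For $\lambda$-almost every such $y$:*

*(i) $\|m(\eta,y)-\pi(\eta,y)\|\lesssim\tau^\alpha+\epsilon_3$.*

*(ii) If each $\nu_i$ is a point mass or is smooth, the same bound holds with $N(m(\eta,y))$ in place of $m(\eta,y)$.*

### 3.2 The whole trajectory

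Put $b_t=b(\cdot,y_t)$. For $1\le s\le t$, define linear operators $L_{s,t}$ backwards in $s$ by

$$L_{t,t}f=f,\qquad L_{s-1,t}f=A(b_s\,L_{s,t}f),$$

and let

$$p_{s,t}=L_{s,t}1,\qquad Q_{s,t}f=\frac{L_{s,t}f}{p_{s,t}}.$$

Then $p_{s,t}(x)$ is the likelihood of $y_{s+1:t}$ given $X_s=x$, and $Q_{s,t}f(x)=\mathbb E[f(X_t)\mid X_s=x,\,y_{1:t}]$.

**Theorem 1: Connault's time-uniform bound**

*Run the kernel filter with $\tau=\epsilon_2^{1/(1+\alpha)}>0$. Suppose that, almost surely, for all $i$ and all $1\le s\le t$:*

*(A1) $\|\nu_iA-\hat a_i\|\le\epsilon_1$.*

*(A2) $\|\nu_i(dx)B(x,dy)-\nu_i\otimes\hat b_i\|\le\epsilon_2$.*

*(A3) $\operatorname{dist}(\delta_{y_t},\operatorname{span}B_y)\le\epsilon_3$.*

*(A4) $\|\hat\mu_1-\mu_1\|\le\epsilon_4$.*

*(A5) The prior $\hat\eta_{t+1}$ is smooth. If the normalization alters some Bayes step with positive probability, every $\nu_i$ that is not a point mass is smooth as well.*

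*(A6) $b_{t+1}\in H_x$ and $\|b_{t+1}\|<c_b\inf b_{t+1}$.*

*(A7) $p_{s,t}\in H_x$ and $\|p_{s,t}\|<c_p\inf p_{s,t}$.*

*(A8) $Q_{1,t}$ maps $H_x$ to itself and $\operatorname{dist}(Q_{1,t}f,\mathbb R1)\le c_Q\rho^t\|f\|$ for all $f\in H_x$, where $0<\rho<1$.*

*Then, almost surely, for all $t$,*

$$\|\hat\mu_t-\mu_t\|\le\gamma_1\epsilon_1+\gamma_2\epsilon_2^{\frac{\alpha}{1+\alpha}}+\gamma_3\epsilon_3+\gamma_4\rho^t\epsilon_4,$$

*where the $\gamma_i$ depend only on $K,c_N,c_W,c_b,c_p,c_Q$ and $\rho$.*

*Proof.* We first deal with null sets. Given $y_{1:s-1}$, the prior $\hat\eta_s$ is fixed and $Y_s$ has a $\lambda$-density. So Lemma 2 applies almost surely: use (i) if the normalization never acts, and (ii) otherwise. Write $\pi_s=\pi(\hat\eta_s,y_s)$. Together with (A1) and convexity, this gives, for $s\ge2$,

$$\|\hat\mu_s-\pi_s\|\le C(\tau^\alpha+\epsilon_3),\qquad\|\hat\eta_s-\hat\mu_{s-1}A\|\le\epsilon_1,\tag{5}$$

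with $C=C(K,c_N,c_W)$.

Next, (A8) at time $n+1$ is a property of the word $y_{2:n+1}$, whose $\lambda^n$-density is an average of its likelihood over $x$. The property therefore holds for $\lambda^n$-almost every word whose likelihood is positive at every $x$. The word $y_{s+1:s+n}$ has a $\lambda^n$-density, and its likelihood is positive by (A7). Hence, almost surely, $Q_{s,t}$ preserves $H_x$ and

$$\operatorname{dist}(Q_{s,t}f,\mathbb R1)\le c_Q\rho^{t-s+1}\|f\|.\tag{6}$$

Now fix $t$ and $f\in H_x$ with $\|f\|\le1$. For $1\le s\le t$ set

$$v_0=\frac{\mu_1(L_{1,t}f)}{\mu_1(p_{1,t})},\qquad v_s=\frac{\hat\mu_s(L_{s,t}f)}{\hat\mu_s(p_{s,t})},\qquad h_s=\frac{L_{s,t}(f-v_{s-1})}{\hat\mu_s(p_{s,t})}.$$

Then $v_0=\mu_t(f)$ by Bayes' rule, $v_t=\hat\mu_t(f)$, and $v_s-v_{s-1}=\hat\mu_s(h_s)$. The definition of $v_{s-1}$ says that

$$\mu_1(h_1)=0,\qquad(\hat\mu_{s-1}A)(b_sh_s)=0\quad(s\ge2).$$

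Sum the increments $\hat\mu_s(h_s)$, use $\pi_s(h_s)=\hat\eta_s(b_sh_s)/\hat\eta_s(b_s)$, and subtract these zeros:

$$(\hat\mu_t-\mu_t)(f)=(\hat\mu_1-\mu_1)(h_1)+\sum_{s=2}^t\left[(\hat\mu_s-\pi_s)(h_s)+\frac{(\hat\eta_s-\hat\mu_{s-1}A)(b_sh_s)}{\hat\eta_s(b_s)}\right].\tag{7}$$

It remains to bound $h_s=p_{s,t}\,q/\hat\mu_s(p_{s,t})$, where $q=Q_{s,t}f-v_{s-1}$. The same zeros show that $q$ has mean zero under some probability measure. So every constant $c$ satisfies $|c|\le\|q-c\|_\infty\le K\|q-c\|$, and therefore $\|q\|\le(1+K^2)\|q-c\|$. By (6) and (A7),

$$\|h_s\|\le\Gamma\rho^{t-s+1},\qquad\Gamma=K(1+K^2)c_pc_Q.$$

Insert this in (7), with (5), (A4) and (A6), and take the supremum over $f$:

$$\|\hat\mu_t-\mu_t\|\le\Gamma\rho^t\epsilon_4+\frac{\Gamma\rho}{1-\rho}\Big(C(\tau^\alpha+\epsilon_3)+Kc_b\,\epsilon_1\Big).$$

Since $\tau^\alpha=\epsilon_2^{\alpha/(1+\alpha)}$, this is the claim. □

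Three remarks compare this statement with the original.

First, the bound in (A8) is equivalent to

$$\|(\mu-\mu')Q_{1,t}\|\le c_Q\rho^t\|\mu-\mu'\|\qquad\text{for all probability measures }\mu,\mu',$$

because multiples of such differences are dense in the orthogonal complement of $1$. This is the inequality that the original proof takes from (A8).

Second, the original proof passes the output of (1) directly to the next Markov step, as a mixture. It thus treats the case where the normalization never acts. The second sentence of (A5) is void in that case. It is also void whenever $B_x$ is a grid. I do not know whether it can be dropped in the remaining case.

Third, the shorter argument yields a little more. It does not need $W$ to be Hilbert–Schmidt, or $D$ to be injective as in the original Lemma 14. Its constants are linear in each of $c_b$ and $c_p$, where the original ones are quadratic.

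## 4 Example: smoothness at the true predictive law is not enough

This section is not part of the proof. It shows that Theorem 1 fails if (A5) is imposed on $\mu_tA$ instead of $\hat\eta_{t+1}$, even when both bases are grids.

Take $E_x=\{0,1\}$ with kernel $1[x=x']$ and $B_x=\{\delta_0,\delta_1\}$. Take $E_y=[0,1]$ with kernel $e^{-|y-y'|}$. Then $H_y$ is the Sobolev space $W^{1,2}(0,1)$ with an equivalent norm. It has constants and products and is dense in $C[0,1]$. Let $\omega=\frac13(\delta_0+\delta_1+\mathrm{Leb})$ and

$$X_1=0,\qquad A(x,\cdot)=\delta_0,\qquad B(0,\cdot)=\omega,\qquad B(1,\cdot)=\tfrac12(\omega+\delta_{1/2}).$$

The observations are independent with law $\omega$, and $\mu_t=\mu_tA=\delta_0$. With $\lambda=\omega+\delta_{1/2}$ we have, almost surely, $b_t=(1,\frac12)$, $p_{s,t}=1$, and $Q_{1,t}f=f(0)$ for $t\ge2$. So (A6)–(A8) hold. For the prior $\delta_0$, direct integration gives $D1=\frac23$. The true predictive law is therefore smooth, with $\alpha=1$ and the rank-one operator $Wf=\frac32f(0)1$.

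Fix $0<\theta<1$. Choose $\hat\mu_1=\delta_0$ and $\hat a_0=\hat a_1=\eta$, where $\eta=(1-\theta)\delta_0+\theta\delta_1$. Then $\epsilon_1=\sqrt2\,\theta$ and $\epsilon_4=0$. For each $\tau$, rounding to a fine enough grid containing $\frac12$ gives (A2) and (A3) with $\epsilon_2=\epsilon_3=\tau^2$.

Given $f$, let $g=\mathbb E_J[f(X)\mid Y=\cdot\,]$ for the prior $\eta$. The point $\frac12$ is an atom of $\eta B$, and $g(\frac12)=f(1)$. Let $g_\tau$ minimize

$$\|g-h\|_{L^2(\eta B)}^2+\tau\|h\|^2\qquad\text{over }h\in H_y.$$

The first-order condition is (3). By density, the minimum tends to $0$ as $\tau\to0$. Hence $g_\tau(\frac12)\to f(1)$ and $\|g_\tau\|=O(\tau^{-1/2})$. Since $\|r\|\le1/\tau$, the right side of (4) is $O(\tau^{1/2})$. It follows that $m(\eta,\frac12)\to\delta_1$.

The map $y\mapsto m(\eta,y)$ is continuous, and $\|\delta_1-\delta_0\|=\sqrt2$. By (2), for every small $\tau$ we get $\|\hat\mu_2-\mu_2\|>1$ whenever $y_2$ lies in some interval around $\frac12$. This event has positive probability. Yet the claimed bound is below $1$ once $\theta$, and then $\tau$, are small enough.

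## 5 Proofs

*Proof of Lemma 1.* Pair $(\hat D+\tau I)r=z$ with $g_\tau$, and take $h=r$ in (3):

$$\begin{aligned}
\langle z,g_\tau\rangle&=\hat J(1\otimes g_\tau r)+\tau\langle g_\tau,r\rangle,\\
J(f\otimes r)&=J(1\otimes g_\tau r)+\tau\langle g_\tau,r\rangle.
\end{aligned}$$

Subtract, and recall that $m(\eta,y)(f)=\hat J(f\otimes r)$. □

*Proof of Lemma 2, (i).* Let $\|f\|\le1$ and $g=D^\alpha Wf$, so that $\|g\|\le K^2c_W$. By Bayes' rule, $g(y)=\pi(\eta,y)(f)$ for $\lambda$-almost every $y$ under consideration. Since $H_x$ is separable, one null set serves for all $f$.

Because $J(f\otimes h)=J(1\otimes gh)=\langle Dg,h\rangle$, the function $g_\tau=(D+\tau I)^{-1}Dg$ solves (3). The spectral theorem and the inequality $\tau^{1-\alpha}u^\alpha\le\tau+u$ for $u\ge0$ give

$$\|g_\tau\|\le\|g\|,\qquad\|g-g_\tau\|=\|\tau(D+\tau I)^{-1}D^\alpha Wf\|\le c_W\tau^\alpha.$$

Also $\|z\|\le K$, $\|r\|\le K/\tau$, and $\|\hat J-J\|\le\tau^{1+\alpha}$ by convexity. By (4),

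$$m(\eta,y)(f)-g(y)=(\hat J-J)(f\otimes r-1\otimes g_\tau r)+\langle z,g_\tau-g\rangle+\langle z-\delta_y,g\rangle.$$

In absolute value, the three terms are at most $K(1+K^4c_W)\tau^\alpha$, $Kc_W\tau^\alpha$ and $K^2c_W\epsilon_3$. □

*Proof of Lemma 2, (ii).* We first show that $\|\pi(\nu_i,y)-\nu_i\|\lesssim\tau^\alpha+\epsilon_3$. If $\nu_i$ is a point mass, the left side is zero. Otherwise, apply (i) to the prior $\nu_i$ and the test function $f-\nu_i(f)$, whose norm is at most $(1+K^2)\|f\|$. The measure $m(\nu_i,y)$ vanishes on this function because it is a multiple of $\nu_i$, and the claim follows.

Now $\pi=\pi(\eta,y)$ is a convex combination of the $\pi(\nu_i,y)$. The same combination of the $\nu_i$ is a point $\nu\in\Delta$ with $\|\pi-\nu\|\lesssim\tau^\alpha+\epsilon_3$. With $m=m(\eta,y)$, inequality (2) and part (i) give

$$\|N(m)-\pi\|\le c_N\|m-\pi\|+(1+c_N)\|\pi-\nu\|\lesssim\tau^\alpha+\epsilon_3.\qquad\square$$

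## 6 Appendix: formulas in coordinates

This section relates section 2 to the pseudo-code of Connault (2018, Algorithm 1).

First, let $B_y=\{\delta_{u_j}\}$ be a grid with Gram matrix $G$, and let the rows of $\hat B$ hold the coordinates of the $\hat b_i$. Then $\hat Dr=\sum_j(w\hat B)_j\,r(u_j)\,\delta_{u_j}$. Evaluating $(\hat D+\tau I)r=z$ at the grid points shows that $m(\eta,y)$ has coordinates

$$\operatorname{diag}(w)\,\hat B\,\big(G\operatorname{diag}(w\hat B)+\tau I\big)^{-1}\big(\langle\delta_{u_j},\delta_y\rangle\big)_j.$$

This is the Bayes step of the pseudo-code.

When $B_y$ is not a grid, the corresponding matrix expression differs from (1) and need not be accurate. Take $E_x=E_y=\{0,1\}$ with identity kernels, $A(x,\cdot)$ uniform, $B(0,\cdot)=(\frac23,\frac13)$ and $B(1,\cdot)=(\frac13,\frac23)$. Let $B_x$ be the grid and $B_y=\{B(0,\cdot),B(1,\cdot)\}$, so that $\hat B=I$ and all inputs can be exact. The assumptions of Theorem 1 hold for every $\epsilon_2>0$. At $y=0$, the matrix expression tends to $(2,-1)$ as $\tau\to0$, which both normalizations of section 2 send to $(1,0)$. The true filter is $(\frac23,\frac13)$. For general $B_y$, the theorem must therefore refer to (1).

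Second, consider clipping and rescaling. Let $w$ be a probability vector and $a$ any vector. Then

$$\|a^+-w\|_1\le\|a-w\|_1,$$

and rescaling $a^+$ to have sum one moves it by

$$\big|\,\|a^+\|_1-1\,\big|\le\|a^+-w\|_1.$$

So the $\ell^1$ distance to $w$ at most doubles. If $a^+=0$, then $\|a-w\|_1\ge1$, and any fixed probability vector satisfies the same bound. Equivalence of norms on the span of $B_x$ gives (2).
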